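# Conditional Quantum Kolmogorov Complexity: A Quantum Kolmogorov–Levin Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Kolmogorov and Levin, the complexity of a pair of bit strings equals, up to a logarithmic term, the complexity of one string plus the conditional complexity of the other. We prove this for Gács's quantum complexity, with a quantum system as the condition. The identity holds with error $O(\log n)$ for every state of $n$ qubits, entangled or not, and the conditional term can be negative. We also characterize all three terms by the shortest programs that recover a random key of the quantum one-time pad, on machines that may measure and halt at random times. A conditional Brudno theorem for ergodic sources follows, as convergence in probability. Programs that prepare a pure state to a fixed small error give a different quantity, which can be twice as large.

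## 1. Introduction

Much of information theory concerns what one system tells us about another. Shannon's theory treats this question for ensembles, and algorithmic information theory treats it for individual strings. The first theory has been carried over to quantum systems. Here we carry over the basic theorem of the second.

Let $K(x|y)$ be the length of the shortest self-delimiting program that computes $x$ from $y$. Kolmogorov and Levin [25] proved that, for strings of total length $n$,
$$K(x,y)=K(y)+K(x|y)+O(\log n).\tag{1}$$
Consequently, $x$ contains as much information about $y$ as $y$ does about $x$. This symmetry of information underlies most applications of Kolmogorov complexity to correlated data [19].

For quantum ensembles, the conditional entropy is the difference $S(AB)-S(B)$ of von Neumann entropies. It can be negative [7], and it is the cost of transferring $A$ to the holder of $B$ [14].

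For individual quantum states there are three principal notions of complexity. Vitányi [24] uses classical programs. Berthiaume, van Dam and Laplante [4] use qubit programs that prepare the state. Gács [11] uses the observable $\kappa=-\log\mu$, where $\mu$ is a universal semi-density matrix. Benatti, Krüger, Müller, Siegmund-Schultze and Szkoła [2] related the second notion to the entropy rate of ergodic sources and asked how it compares with the others; see also [20]. The corresponding relation for $\kappa$ is studied in [3].

To our knowledge, (1) has not been established with a quantum condition for any of these notions. Gács notes that he has neither a general definition of conditional complexity nor a characterization of his complexity that avoids the universal probability [11, Remark 3.1 and Section 3.1]. One may condition on a classical description of a state. For a variant of Gács's complexity, Epstein [9] proves one inequality in this setting and observes that equality is impossible: a description gives a second copy for free, whereas two copies can be much more complex than one. A symmetric mutual information based on classical descriptions appears in [18].

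We take the quantum system itself as the condition. The conditional complexity $\kappa_{A|B}$ is the negative logarithm of the Choi matrix of a universal semicomputable operation from $B$ to $A$. This definition does not refer to $\kappa_{AB}$ or $\kappa_B$. Our main result is that
$$\kappa_{AB}=\kappa_B+\kappa_{A|B}+O(\log n)$$
in operator norm.

Our second result expresses these observables by program lengths. Encrypt $A$ with a random Pauli operator, and ask for a short program that finds the key from one copy of $AB$. As a function of the program length, the success probability reproduces the whole spectral distribution of $\kappa_{A|B}$. In contrast, the complexity used in [2, 4] can be twice Gács's complexity, and this factor is optimal. Epstein [8] earlier compared such complexities on states having little information about the halting problem.

The classical proof of (1) enumerates the sections of a set of pairs and abandons a section when it becomes too large. In the quantum case the abandoned subspace need not commute with anything enumerated so far, and projecting it away destroys the monotonicity of the enumeration. We restore monotonicity by a dyadic decomposition of time. This device goes back to Rademacher and Menshov, and it also gives the logarithmic bound for triangular truncation [17].

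Section 2 introduces universal matrices and Section 3 states the main results. Section 4 defines the machines and compares the two kinds of programs. Sections 5 and 6 prove the two theorems, in each case by a lower and an upper bound.

## 2. Universal Semi-Density Matrices

Let $A$ and $B$ be registers of $a\ge1$ and $b\ge0$ qubits. Put $n=a+b$ and $\mathcal H=\mathcal H_A\otimes\mathcal H_B$. An operator $Z$ on $\mathcal H_B$ is identified with $\mathbf 1_A\otimes Z$. Logarithms have base 2.

The Pauli operators $W_x$ on $A$ are indexed by $x\in\mathbb F_2^{2a}$. The product $W_y^*W_x$ equals $W_{x+y}$ up to a phase, and
$$\sum_x W_x^*ZW_x=2^a\,\mathrm{Tr}_AZ .\tag{2}$$
We use the operator monotonicity of $\log z$ and $z/(1+z)$. We also use the Cauchy–Schwarz inequality in the form
$$\Big(\sum_{i=1}^mT_i\Big)Z\Big(\sum_{i=1}^mT_i\Big)^*\le m\sum_{i=1}^mT_iZT_i^*\qquad(Z\ge0).\tag{3}$$

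**Definition 1 (Conditional Semi-Density Matrix).** A matrix $X\ge0$ on $\mathcal H$ is a *conditional semi-density matrix* if $\mathrm{Tr}_AX\le\mathbf 1_B$.

A family of positive matrices is *lower semicomputable* if an algorithm, given the indices, prints an increasing sequence of positive matrices with algebraic entries whose limit or last term is the required matrix. The algorithm need not announce that a term is the last.

Conditional semi-density matrices are the Choi matrices of the completely positive, trace non-increasing maps from $B$ to $A$. They also occur in the dual formula for the conditional min-entropy [16]. The diagonal ones are the classical conditional semimeasures.

**Lemma 1 (Universal Matrix).** *There is a lower semicomputable family of conditional semi-density matrices $\mu_{A|B}$, indexed by $(a,b)$, that dominates every other such family up to a constant factor. It can be chosen so that*
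$$2^{-a-1}\mathbf 1\le\mu_{A|B}\le2^a\mathbf 1,$$
*and so that its enumeration is a finite chain $0=X_0\le X_1\le\dots\le X_N=\mu_{A|B}$ with $N\le2^n$.*

*Proof.* Run the $i$-th algorithm, stopping it before it violates positivity, monotonicity or the partial trace bound. These conditions are decidable for algebraic matrices. The sum $\nu$ of the results, with weights $2^{-i}$, dominates every family in question. It has computable increasing approximations $\nu_s$ with $\nu_0=0$.

Print $\frac12(\nu_s+2^{-a}\mathbf 1)$ for $s=0$, and again whenever $\mathrm{Tr}\,\nu_s$ has grown by more than $2^{-a}$ since the previous printing. As $\mathrm{Tr}\,\nu\le2^b$, at most $2^n$ matrices are printed. The last one is a conditional semi-density matrix and dominates $\nu/2$. Its upper bound follows from (2). ∎

We fix this family and define
$$\kappa_{A|B}=-\log\mu_{A|B},\qquad\text{so that}\qquad -a\le\kappa_{A|B}\le a+1 .$$
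For $b=0$ we write $\mu_A$ and $\kappa_A$; these are Gács's operators. Applying this case to other registers defines $\kappa_B$ and $\kappa_{AB}$. A different universal family changes each $\kappa$ by $O(1)$ in norm.

We write $X\preceq Y$ if $X\le Cn^cY$ with constants $C,c$ independent of all parameters. We write $X\asymp Y$ if also $Y\preceq X$. For positive definite matrices and $n\ge2$, the latter relation implies $\|\log X-\log Y\|=O(\log n)$.

Families with an extra index $i$ can be summed with weights $1/(i(i+1))$. This gives the following form of universality.

> **(U)** If a conditional semi-density matrix $X$ is lower semicomputable from the register sizes and a bounded number of integers of absolute value $O(n)$, then $X\preceq\mu_{A|B}$. The same holds for $\mu_B$ and $\mu_{AB}$.

Two examples indicate the range of the definition. For bit strings $x,y$,
$$\langle x,y|\kappa_{A|B}|x,y\rangle=K(x|y,a)+O(1).\tag{4}$$
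Indeed, the diagonal of $\mu_{A|B}$ is a lower semicomputable conditional semimeasure, so the classical coding theorem and Jensen's inequality give "$\ge$". Domination of the diagonal matrix with entries $2^{-K(x|y,a)}$ gives "$\le$".

Next, let $\Phi$ consist of $a$ Bell pairs. Then $2^a|\Phi\rangle\langle\Phi|$ is a conditional semi-density matrix, and hence $\langle\Phi|\kappa_{A|B}|\Phi\rangle=-a+O(1)$.

The next lemma turns an enumerated matrix into an enumerated subspace. Similar greedy constructions appear in [5, 15].

**Lemma 2 (Counting Heavy Directions).** *Let $0=M_0\le\dots\le M_N$ be algebraic matrices with $\mathrm{Tr}\,M_N\le1$, and let $j\ge0$ be an integer. There are increasing projectors $R_t$ of rank less than $2^j$, computable from $j,M_0,\dots,M_t$, such that $R_0=0$ and*
$$(\mathbf 1-R_t)M_t(\mathbf 1-R_t)\le2^{-j}\mathbf 1 .$$

*Proof.* Maintain an orthonormal list, initially empty. At time $t$, compress $M_t$ to the orthogonal complement of the list. While the compression has an eigenvalue above $2^{-j}$, append a corresponding unit eigenvector and repeat. Let $R_t$ project onto the span of the list. Every listed vector $v$ satisfies $\langle v|M_N|v\rangle>2^{-j}$, so there are fewer than $2^j$ of them. ∎

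## 3. Main Theorem

**Theorem 1 (Quantum Kolmogorov–Levin Theorem).** *There is a constant $c$ such that, for all $a,b\ge1$,*
$$\big\|\kappa_{AB}-\kappa_B-\kappa_{A|B}\big\|\le c\log n .\tag{5}$$
*Moreover, there are commuting positive definite matrices $\beta$ on $\mathcal H_B$ and $\gamma$ on $\mathcal H$ with*
$$\beta\asymp\mu_B,\qquad\gamma\asymp\mu_{A|B},\qquad\beta\gamma\asymp\mu_{AB}.\tag{6}$$

Since (5) is a norm estimate, it applies to every state, whether computable or not. By (6), the three observables can be changed by $O(\log n)$ in norm so that they are jointly measurable and the chain rule holds for every outcome.

By (4), the theorem contains (1). The order of the error is optimal even for bit strings. Let $a=b$ be a power of two. By [10], some $y$ of length $b$ satisfies $K(K(y)|y)\ge\log b-O(\log\log b)$, while always $K(y,K(y))=K(y)+O(1)$. If $x$ encodes $K(y)$, the error in (5) is therefore at least $\log b-O(\log\log b)$.

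**Corollary 1 (Symmetry of Information).** *With $n$ the total number of qubits, the following hold in operator norm:*
$$\kappa_A-\kappa_{A|B}=\kappa_B-\kappa_{B|A}+O(\log n),$$
$$\kappa_{AB|C}=\kappa_{B|C}+\kappa_{A|BC}+O(\log n).$$

*Proof.* By (U), reordering the registers preserves a universal matrix up to $\asymp$. Now replace each conditional term using (5). ∎

We turn to program lengths, leaving the precise definitions to Section 4. Let $\rho$ be a state of $AB$ and let $x$ be a uniformly random key. A universal machine receives one copy of $W_x\rho W_x^*$ and a program of at most $k$ qubits, which may depend on $x$ and $\rho$. Let $p_k(\rho)$ be the largest probability with which it outputs $x$. Put
$$F_\rho(v)=\mathrm{Tr}\big(\rho\,\mathbf 1[\kappa_{A|B}\le v]\big).$$

**Theorem 2 (Conditional Coding Theorem).** *For the universal decoder of Section 4.1, which may measure and halt at a random time, there is a constant $c$ with the following property. For all $a\ge1$, $b\ge0$, all states $\rho$, all integers $k\ge0$ and all $0<\varepsilon\le\frac12$,*
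$$F_\rho(k-a-\Delta)-\varepsilon\ \le\ p_k(\rho)\ \le\ F_\rho(k-a+\Delta)+\varepsilon,\qquad\Delta=c\log\frac n\varepsilon .$$
*The first inequality is achieved by classical programs that do not depend on $\rho$.*

Define the *finite-accuracy key complexity*, for $0<\delta<1$, and the *mean key complexity* by
$$KC^\delta(A|B)_\rho=\min\{k:p_k(\rho)\ge1-\delta\}-a,\qquad KC(A|B)_\rho=\sum_{k=0}^{2a-1}\big(1-p_k(\rho)\big)-a .$$
An empty condition is omitted. These definitions do not involve universal matrices.

**Corollary 2 (Chain Rule for Program Lengths).** *Uniformly in $\rho$, for $n\ge2$,*
$$KC(A|B)_\rho=\mathrm{Tr}(\rho\,\kappa_{A|B})+O(\log n).$$
*Consequently, for $a,b\ge1$,*
$$KC(AB)_\rho=KC(B)_{\rho_B}+KC(A|B)_\rho+O(\log n).$$

Finally, consider a spin chain with one $A$-qubit and one $B$-qubit at each site. An ergodic source is an extremal shift-invariant state $\Psi$. Let $s_{AB}$ be its von Neumann entropy rate, and let $s_B$ be that of its restriction to the $B$-qubits. Projectors $q_m$ on $m$ consecutive sites are *$\Psi$-typical* if $\Psi(q_m)\to1$.

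**Corollary 3 (Conditional Brudno Theorem).** *Let $\Psi$ be ergodic, $\eta>0$ and $0<\delta<1$. There are $\Psi$-typical projectors $q_m$ such that, for large $m$, every state $\rho$ supported in $q_m$ satisfies*
$$\Big|\frac1mKC^\delta(A|B)_\rho-(s_{AB}-s_B)\Big|<\eta .$$
*The same holds for $KC$.*

## 4. Machines and Quantum Kolmogorov Complexity

### 4.1. Decoders

A machine with classical control may measure its quantum input repeatedly and decide from the outcomes when to halt. If its amplitudes are algebraic, the event that it has printed $x$ by time $t$ is described by an algebraic positive matrix that increases with $t$. We take this as the definition, as in Tadaki's notion of a semi-POVM [23].

**Definition 2 (Decoder).** A *decoder* is a family of positive matrices $D_{l,x}$ on $(\mathbb C^2)^{\otimes l}\otimes\mathcal H$, lower semicomputable from $(a,b,l,x)$, such that $\sum_{x\in\mathbb F_2^{2a}}D_{l,x}\le\mathbf 1$.

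The decoders can be listed effectively, as in Lemma 1. The *universal decoder* measures a prefix $1^i0$ of its program and runs the $i$-th decoder on the remainder. From now on, $D$ denotes this decoder.

### 4.2. Recovering a Key

The map $\rho\mapsto W_x\rho W_x^*$ is the quantum one-time pad on $A$ [1]. We set
$$p_k(\rho)=4^{-a}\sum_x\ \max_{l\le k,\ \sigma}\ \mathrm{Tr}\big(D_{l,x}\,(\sigma\otimes W_x\rho W_x^*)\big),$$
where $\sigma$ runs over the density matrices on $l$ qubits. The program is thus not entangled with the data.

For a classical one-time pad, finding the key from the ciphertext is the same task as finding the message. The quantum pad uses $a$ further key bits, which have no effect on a basis state. This explains why we subtract $a$ in the definition of key complexity. For Bell pairs the entire key can be read off by a measurement, and the complexity is $-a+O(1)$. For ensembles, the analogous fact is the formula $a-S(A|B)$ for the rate of dense coding with unitary encodings [13].

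### 4.3. Preparing a State

Let $\mathfrak U$ be the universal quantum Turing machine of [2]. It has computable amplitudes, can simulate classical computations, and can apply a given unitary to any desired accuracy. Its output is defined when it halts at a definite time. The complexity $QC^\delta(\psi)$ is the least length of a qubit program whose output lies within trace distance $\delta$ of $|\psi\rangle\langle\psi|$.

The following result shows that preparation programs cannot replace the programs of Theorem 2. It measures the cost of a difficulty noted by Myers [21]: different branches of a superposition may need different running times. Here $b=0$, and constants may depend on $\delta$.

**Proposition 1 (The Factor Two).** *Fix $0<\delta<\frac12$.*

*(i) If a unit vector $\psi$ on $n\ge2$ qubits satisfies $F_\psi(k)\ge1-\delta^2/16$, then $QC^\delta(\psi)\le2k+O(\log n)$.*

*(ii) For every large $k$ there are distinct strings $x,y$ of length $2k$ such that $\psi=(|x\rangle+|y\rangle)/\sqrt2$ satisfies*
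$$QC^\delta(\psi)\ge2k-O(1),\qquad F_\psi(k+r)\ge1-O(2^{-r})\quad(r\ge0).$$

*Proof.* (i) Apply Lemma 2 to the chain for $\mu_A$, with $j=k+\lceil\log(16/\delta^2)\rceil$. We may assume $j\le n$, since otherwise literal copying suffices. Put $Q=\mathbf 1-R_N$. The projector $P=\mathbf 1[\kappa_A\le k]$ satisfies $P\le2^k\mu_A$. Hence $\|QP\|^2\le2^{k-j}$, and $\|Q\psi\|\le\delta/2$.

The program contains $n$, $j$, the final length of the list in $j$ bits, and $j$ qubits holding the normalized coordinates of $R_N\psi$. Knowing the length, the machine can compute the complete list. It then maps the coordinates to the listed vectors with error at most $\delta/2$, as in the decompression algorithm of [2].

(ii) Choose a rational $\eta>0$ with $\frac12+2\sqrt\eta<1-\delta$, and put $l=\lfloor2k-2+\log\eta\rfloor$. Test $\mathfrak U$ for halting after every step. Let $\Lambda_t(\sigma)$ be the unnormalized output obtained by time $t$, compressed to the strings of length $2k$. The maps $\Lambda_t$ are computable and trace non-increasing, and their increments are completely positive. The tests do not disturb a computation that halts at a definite time.

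Let $S_t$ be the image under $\Lambda_t$ of the projector onto programs of length at most $l$. Then $S_t$ increases with $t$, and $\mathrm{Tr}\,S_t<\eta2^{2k-1}$. Let $\mathcal Y$ consist of the $2^k$ strings beginning with $k$ zeros. Starting from $t=0$, repeat these steps:

1. Find $x\notin\mathcal Y$ with $\langle x|S_t|x\rangle<\eta$. The trace bound shows that one exists.
2. Search for $t'>t$ with $\langle y|S_{t'}-S_t|y\rangle>\eta$ for all $y\in\mathcal Y$. If one is found, replace $t$ by $t'$.

Each completed round increases the trace by more than $\eta2^k$, so fewer than $2^{k-1}$ rounds are completed. Take $x$ and $t$ from the unfinished round. By monotonicity, some $y\in\mathcal Y$ satisfies $\langle y|S_{t'}-S_t|y\rangle\le\eta$ for all $t'\ge t$.

For the corresponding $\psi$, every $\omega\ge0$ of trace at most one satisfies
$$\langle\psi|\omega|\psi\rangle\le\tfrac12\mathrm{Tr}\,\omega+\sqrt{\min\{\langle x|\omega|x\rangle,\langle y|\omega|y\rangle\}} .$$
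Let $\sigma$ have length at most $l$. Apply this inequality to $\Lambda_t(\sigma)\le S_t$ and to $\Lambda_{t'}(\sigma)-\Lambda_t(\sigma)\le S_{t'}-S_t$. Adding the results gives
$$\langle\psi|\Lambda_{t'}(\sigma)|\psi\rangle\le\tfrac12+2\sqrt\eta<1-\delta\qquad(t'\ge t).$$
Hence $QC^\delta(\psi)>l$.

The projector onto the span of $\mathcal Y$ and all the chosen strings $x$ is lower semicomputable and has rank at most $2^{k+1}$. Therefore $|\psi\rangle\langle\psi|\le O(2^k)\mu_A$, which means $\langle\psi|\mu_A^{-1}|\psi\rangle=O(2^k)$. Markov's inequality gives the bound on $F_\psi$. ∎

## 5. Proof of the Main Theorem

Let $0=X_0\le\dots\le X_N=\mu_{AB}$ be the chain from Lemma 1. Put $M_t=\mathrm{Tr}_AX_t$ and $L=n+1$, so that $N<2^L$.

Let $\mathcal D$ be the set of dyadic integer intervals $(i2^h,(i+1)2^h]$ contained in $(0,N]$. They have at most $L$ different lengths, and distinct intervals of equal length are disjoint. The binary expansion of $N$ partitions $(0,N]$ into at most $L$ of them. Any interval $(s,N]$ is partitioned by its maximal dyadic subintervals, of which there are at most $2L$.

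For $0\le j<b$, apply Lemma 2 to $(M_t)$ at the levels $0,\dots,j$. Let $E_{j,t}$ project onto the sum of the resulting subspaces at time $t$. Set $E_{b,0}=0$ and $E_{b,t}=\mathbf 1$ for $t\ge1$, and put $Q_{j,t}=\mathbf 1-E_{j,t}$. The projectors $E_{j,t}$ increase in both indices and vanish when either index is zero. Moreover,
$$\mathrm{Tr}\,E_{j,t}\le2^{j+1},\qquad Q_{j,t}M_tQ_{j,t}\le2^{-j}\mathbf 1 .\tag{7}$$

We omit the time index when $t=N$. The projectors $P_j=E_j-E_{j-1}=Q_{j-1}-Q_j$, for $1\le j\le b$, are mutually orthogonal and sum to $\mathbf 1$. Define
$$\beta=\sum_{j=1}^b2^{-j}P_j,\qquad\gamma=\sum_{j=1}^b2^jP_j\,\mu_{AB}\,P_j .$$
These matrices are positive definite and commute. By (3),
$$\mu_{AB}\le b\sum_jP_j\,\mu_{AB}\,P_j=b\,\beta\gamma .\tag{8}$$

**Lemma 3 (The Marginal).** $\beta\asymp\mu_B$.

*Proof.* We have $\beta\le\sum_j2^{-j}E_j$. This sum is lower semicomputable and has trace at most $2b$, so $\beta\preceq\mu_B$ by (U).

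Conversely, (U) gives $2^{-a}\mathbf 1_A\otimes\mu_B\preceq\mu_{AB}$, and hence $\mu_B\preceq M_N$. Since $P_j\le Q_{j-1}$, inequalities (3) and (7) give $M_N\le b\sum_jP_jM_NP_j\le2b\,\beta$. ∎

### 5.1. Lower Bound

**Proposition 2 (Lower Bound for Conditional Complexity).** $\beta^{1/2}\mu_{A|B}\,\beta^{1/2}\preceq\mu_{AB}$.

*Proof.* Fix $j$. For $I=(r,s]$, write $E_I=E_{j,s}-E_{j,r}$, and put
$$Z=\sum_{I\in\mathcal D}E_I\,\mu_{A|B}\,E_I .$$
The projector $E_I$ is known as soon as $X_s$ has been printed. Thus $Z$ is lower semicomputable, without knowledge of $N$. Since $\mathrm{Tr}_A\mu_{A|B}\le\mathbf 1$,
$$\mathrm{Tr}\,Z\le\sum_{I\in\mathcal D}\mathrm{Tr}_BE_I\le L\,2^{j+1}.$$
The projector $E_j$ is a sum of at most $L$ of the $E_I$. So (3) and (U) give
$$E_j\,\mu_{A|B}\,E_j\le LZ\preceq2^j\mu_{AB}.$$
Two further applications of (3) yield
$$\beta^{1/2}\mu_{A|B}\,\beta^{1/2}\le b\sum_j2^{-j}P_j\mu_{A|B}P_j\le2b\sum_j2^{-j}\big(E_j\mu_{A|B}E_j+E_{j-1}\mu_{A|B}E_{j-1}\big)\preceq\mu_{AB}.\qquad∎$$

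### 5.2. Upper Bound

By (7), each $2^jQ_{j,t}X_tQ_{j,t}$ is a conditional semi-density matrix. These matrices need not increase with $t$, so universality does not apply to them directly. We construct a lower semicomputable majorant using the next lemma, which is needed again in Section 6.

**Lemma 4 (Dyadic Estimate).** *Let $1\le N<2^L$. Suppose that matrices $0=M_0\le\dots\le M_N$ and $\mathbf 1\ge Q_0\ge\dots\ge Q_N\ge0$ satisfy*
$$Q_t^{1/2}M_tQ_t^{1/2}\le\lambda\mathbf 1\qquad\text{for all }t.$$
*For $I=(r,s]$, put $M_I=M_s-M_r$ and $Q_I=Q_r-Q_s$. Then*
$$\sum_{I=(r,s]\in\mathcal D}Q_IM_rQ_I\le L\lambda\mathbf 1 .\tag{9}$$
*Furthermore, every family $\mathcal I$ of disjoint intervals in $(0,N]$ satisfies*
$$\sum_{I=(r,s]\in\mathcal I}Q_sM_IQ_s\le6L^2\lambda\mathbf 1 .\tag{10}$$

*Proof.* Since $0\le Q_I\le Q_r$,
$$\|Q_I^{1/2}M_rQ_I^{1/2}\|=\|M_r^{1/2}Q_IM_r^{1/2}\|\le\|M_r^{1/2}Q_rM_r^{1/2}\|\le\lambda .$$
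Hence $Q_IM_rQ_I\le\lambda Q_I$. For each dyadic length, the matrices $Q_I$ sum to at most $\mathbf 1$. This proves (9).

For $I=(r,s]\in\mathcal I$, write $Q_s=Q_N+\sum_JQ_J$, where at most $2L$ dyadic intervals $J$ partition $(s,N]$. By (3),
$$Q_sM_IQ_s\le(2L+1)\Big(Q_NM_IQ_N+\sum_{J\in\mathcal D,\ J\subset(s,N]}Q_JM_IQ_J\Big).$$
Now sum over $I$. For a fixed $J=(r',s']$, the contributing intervals $I$ lie in $(0,r']$, so their matrices $M_I$ sum to at most $M_{r'}$. By (9) and $Q_NM_NQ_N\le\lambda\mathbf 1$, the total is at most $(2L+1)(L+1)\lambda\mathbf 1\le6L^2\lambda\mathbf 1$. ∎

**Proposition 3 (Upper Bound for Conditional Complexity).** $\gamma\preceq\mu_{A|B}$.

*Proof.* Fix $j$. In this proof $Q_t$ stands for $Q_{j,t}$, and $X_I=X_s-X_r$ for $I=(r,s]$. Define
$$Y=\sum_{I=(r,s]\in\mathcal D}\big(Q_sX_IQ_s+Q_IX_rQ_I\big).$$
The term belonging to $(r,s]$ is positive and can be computed once $X_s$ has been printed. Thus $Y$ is lower semicomputable.

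By (7), Lemma 4 applies with $\lambda=2^{-j}$. The projectors act only on $B$, so they can be taken outside the partial trace. Using (10) for each dyadic length, and (9) once, we obtain
$$\mathrm{Tr}_AY\le7L^32^{-j}\mathbf 1 .$$
Hence $2^jY\preceq\mu_{A|B}$ by (U).

Partition $(0,N]$ into consecutive dyadic intervals $I_i=(r_i,s_i]$, with $1\le i\le m\le L$. For each $i$,
$$Q_N=Q_{s_i}-\sum_{h>i}Q_{I_h}.$$
The right side has at most $L$ terms, so (3) gives
$$Q_NX_{I_i}Q_N\le L\Big(Q_{s_i}X_{I_i}Q_{s_i}+\sum_{h>i}Q_{I_h}X_{I_i}Q_{I_h}\Big).$$
Sum over $i$ and use $\sum_{i<h}X_{I_i}=X_{r_h}$. The result is $Q_NX_NQ_N\le LY$.

We have shown that $2^jQ_{j,N}\,\mu_{AB}\,Q_{j,N}\preceq\mu_{A|B}$ for $0\le j\le b$. By (3),
$$\gamma\le2\sum_{j=1}^b2^j\big(Q_{j-1,N}\,\mu_{AB}\,Q_{j-1,N}+Q_{j,N}\,\mu_{AB}\,Q_{j,N}\big)\preceq\mu_{A|B}.\qquad∎$$

*Proof of Theorem 1.* Inequality (8) and Propositions 3 and 2 give
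$$\mu_{AB}\ \preceq\ \beta^{1/2}\gamma\,\beta^{1/2}\ \preceq\ \beta^{1/2}\mu_{A|B}\,\beta^{1/2}\ \preceq\ \mu_{AB}.$$
All these matrices are therefore equivalent under $\asymp$. In particular $\beta\gamma\asymp\mu_{AB}$. Multiplying on both sides by $\beta^{-1/2}$ gives $\gamma\asymp\mu_{A|B}$. Together with Lemma 3, this proves (6).

Since $\beta$ and $\gamma$ commute, $\log(\beta\gamma)=\log\beta+\log\gamma$. Operator monotonicity of the logarithm now gives (5). ∎

## 6. Proof of the Coding Theorem

### 6.1. Lower Bound

We first show that short programs fail on states of high complexity. This is the second inequality of Theorem 2. It is trivial for $k>2a$, so assume $k\le2a$.

For each $x$ choose an optimal program $\sigma_x$, of length $l_x\le k$. Taking partial traces over the program, put
$$T_x=\mathrm{Tr}_{\rm prog}\big((\sigma_x\otimes\mathbf 1)D_{l_x,x}\big),\qquad S_x=\sum_{l\le k}\mathrm{Tr}_{\rm prog}D_{l,x}.$$
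Then $0\le T_x\le\mathbf 1$, $T_x\le S_x$ and $\sum_xS_x\le2^{k+1}\mathbf 1$. Define
$$T=4^{-a}\sum_xW_x^*T_xW_x,\qquad S=4^{-a}\sum_xW_x^*S_xW_x .$$
We have $p_k(\rho)=\mathrm{Tr}(\rho T)$ and $T\le\mathbf 1$. The matrix $S$ does not depend on $\rho$. It is lower semicomputable, and $\mathrm{Tr}_AS\le2^{k+1-a}\mathbf 1$. Thus
$$T\le S\preceq2^{k-a}\mu_{A|B}.$$

Let $P=\mathbf 1[\kappa_{A|B}\le k-a+\Delta]$. If $c$ is large enough, then $P^\perp TP^\perp\le(\varepsilon/3)^2\mathbf 1$. The triangle inequality for the Hilbert–Schmidt norm gives
$$\sqrt{p_k(\rho)}=\|T^{1/2}\rho^{1/2}\|_2\le\|P\rho^{1/2}\|_2+\varepsilon/3 .$$
Squaring proves the inequality.

### 6.2. Upper Bound

Now let $0=X_0\le\dots\le X_N$ be the chain for $\mu_{A|B}$, and keep $L=n+1$. Fix integers $-a\le u\le a$ and $0\le l<2a$. Put
$$G_t=2^uX_t(\mathbf 1+2^uX_t)^{-1},\qquad H_t=G_t-G_{t-1}.$$
Then $H_t\ge0$, $\|G_t\|<1$ and $\mathrm{Tr}_AG_t\le2^u\mathbf 1$.

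#### 6.2.1. Construction of the Decoding Algorithm

We first dilate the $H_t$ to orthogonal projectors, one at a time. The block row $R=(H_1^{1/2},\dots,H_t^{1/2})$ satisfies $RR^*=G_t$. Hence $\mathbf 1-R^*R$ is positive definite. Write it as $C_t^*C_t$, where $C_t$ is upper triangular with positive diagonal. By uniqueness of this Cholesky factorization, $C_{t-1}$ is the leading corner of $C_t$.

The matrix $\binom R{C_t}$ is an isometry. Pad its block columns with zeros. They become isometries
$$V_s:\mathcal H\to\mathcal H\oplus\mathcal K,\qquad\mathcal K=\mathcal H^{\oplus2^n},$$
with mutually orthogonal ranges. The isometry $V_s$ is algebraic, is known at time $s$, and has $\mathcal H$-component $H_s^{1/2}$.

Give each key $y$ its own copy $\mathcal K_y$ of $\mathcal K$, and work in $\mathcal H\oplus\bigoplus_y\mathcal K_y$. Let $\Pi_{y,t}$ project onto the range of $(W_y\oplus\mathbf 1)V_t$, placed in $\mathcal H\oplus\mathcal K_y$.

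Next, identify the keys with the field of $2^{2a}$ elements, in a computable linear way. Let $f(x)$ consist of the first $l$ bits of $x^3$. We use the differential uniformity of the cube [22]: for $z\ne0$, the polynomial $(x+z)^3+x^3$ is quadratic in $x$ and takes each value at most twice. Therefore
$$\Pr_x\big[f(x+z)=f(x)\big]\le2^{1-l}\qquad(z\ne0).\tag{11}$$

The program for the key $x$ consists of $u$ and $f(x)$. For $t=1,2,\dots$, the decoder does the following:

1. It waits for $X_t$ and computes $V_t$.
2. It measures $\Pi_{y,t}$ for each $y$ with $f(y)=f(x)$, in lexicographic order.
3. At the first positive outcome, it prints the corresponding $y$ and halts.

This is a decoder in the sense of Definition 2.

#### 6.2.2. The Success Probability

**Proposition 4 (Decoding).** *On every state $\rho$, this decoder succeeds with probability at least*
$$\mathrm{Tr}(\rho\,G_N)-2\big(24L^2\,2^{a+u-l}\big)^{1/2},$$
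*averaged over the key.*

*Proof.* By linearity we may take $\rho=|\psi\rangle\langle\psi|$. We adapt the idea of the quantum union bound [12]. Fix $x$, and list the tests in order as $\Pi^{(1)},\Pi^{(2)},\dots$. Call a test *right* if it belongs to the key $x$, and *wrong* otherwise.

Put $\xi_0=\zeta_0=W_x\psi$ and $\xi_i=(\mathbf 1-\Pi^{(i)})\xi_{i-1}$. Define $\zeta_i$ in the same way at right tests, and set $\zeta_i=\zeta_{i-1}$ at wrong tests. The difference $d_i=\xi_i-\zeta_i$ satisfies
$$d_i=\begin{cases}(\mathbf 1-\Pi^{(i)})d_{i-1}&\text{at a right test},\\(\mathbf 1-\Pi^{(i)})d_{i-1}-\Pi^{(i)}\zeta_{i-1}&\text{at a wrong test}.\end{cases}$$
Taking squared norms and summing over $i$ gives
$$\sum_i\|\Pi^{(i)}d_{i-1}\|^2\le e_x:=\sum_{i\text{ wrong}}\|\Pi^{(i)}\zeta_{i-1}\|^2 .$$

The right tests are mutually orthogonal. Hence
$$\sum_{i\text{ right}}\|\Pi^{(i)}\zeta_{i-1}\|^2=\langle\psi|G_N|\psi\rangle=:g .$$
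The success probability is $\sum_{i\text{ right}}\|\Pi^{(i)}\xi_{i-1}\|^2$. By the triangle inequality, its square root is at least $\sqrt g-\sqrt{e_x}$. The probability itself is therefore at least $g-2\sqrt{e_x}$.

It remains to bound the average of $e_x$. Consider a wrong test $\Pi_{y,t}$. The current vector $\zeta$ lies in $\mathcal H\oplus\mathcal K_x$. Its $\mathcal H$-component is $W_x(\mathbf 1-G_s)\psi$, where $s$ is $t-1$ or $t$. Since $\mathcal K_x\perp\mathcal K_y$,
$$\|\Pi_{y,t}\zeta\|=\|H_t^{1/2}W_{x+y}(\mathbf 1-G_s)\psi\| .$$
Sum over both possible values of $s$, substitute $z=x+y$, and apply (11) and (2). This gives
$$\mathbb E_x\,e_x\le2^{1-l+a}\sum_{t=1}^N\ \sum_{s\in\{t-1,t\}}\langle\psi|(\mathbf 1-G_s)(\mathrm{Tr}_AH_t)(\mathbf 1-G_s)|\psi\rangle .$$

Apply (10) on $\mathcal H$ to the intervals of length one, with $M_t=\mathbf 1_A\otimes\mathrm{Tr}_AG_t$ and $\lambda=2^u$. Do this first with $Q_t=\mathbf 1-G_t$, and then with $Q_t=\mathbf 1-G_{t-1}$, where $G_{-1}=0$. We obtain
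$$\mathbb E_x\,e_x\le24L^2\,2^{a+u-l}.$$
Concavity of the square root completes the proof. ∎

*Completion of the proof of Theorem 2.* Let $c_0$ bound the prefix lengths of the above decoder and of the decoder that prints its own program. Given $k$ and $\varepsilon$, set
$$l=k-\lceil\log(2a+1)\rceil-c_0,\qquad u=l-a-\Big\lceil\log\frac{400L^2}{\varepsilon^2}\Big\rceil,\qquad v=u-\log\frac2\varepsilon .$$
For a suitable constant $c$ we have $v\ge k-a-\Delta$. It therefore suffices to show $p_k(\rho)\ge F_\rho(v)-\varepsilon$.

If $l\ge2a$, the program can contain the key, and $p_k(\rho)=1$. If $v<-a$, then $F_\rho(v)=0$. In the remaining case $u$ and $l$ lie in the required ranges, and the program has length at most $k$.

On the spectral subspace $\kappa_{A|B}\le v$, the eigenvalues of $G_N$ are at least $1-\varepsilon/2$. Hence $\mathrm{Tr}(\rho\,G_N)\ge F_\rho(v)-\varepsilon/2$. The loss in Proposition 4 is at most another $\varepsilon/2$. ∎

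### 6.3. Proof of the Corollaries

*Proof of Corollary 2.* Let $Z\in[0,2a+1]$ be the outcome of measuring $\kappa_{A|B}+a$ in the state $\rho$. For real $d$, the sum
$$\sum_{k=0}^{2a-1}\big(1-F_\rho(k-a+d)\big)$$
is the expected number of integers $0\le k<2a$ with $k<Z-d$. It differs from $\mathbb EZ$ by at most $|d|+2$. Theorem 2 with $\varepsilon=1/(2n)$ gives the first assertion. The second then follows from Theorem 1. ∎

*Proof of Corollary 3.* We use the following form of the quantum Shannon–McMillan theorem [6, Proposition 2.1]. For an ergodic source of entropy rate $s$ and each $0<\theta<1$, the least rank of a projector on $m$ sites with probability at least $\theta$ is $2^{ms+o(m)}$.

Let $\kappa_m$ be the unconditional complexity on $m$ sites of such a source, and let $\varepsilon>0$. The projector $\mathbf 1[\kappa_m\le m(s-\varepsilon)]$ has rank at most $2^{m(s-\varepsilon)}$. Its probability therefore tends to zero.

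For the other direction, let $\rho^{(l)}$ be the state of $l$ sites. Choose $l$ and an algebraic positive definite density matrix $\tau$ with $-\mathrm{Tr}(\rho^{(l)}\log\tau)\le l(s+\varepsilon)$. The matrices $\tau^{\otimes\lfloor m/l\rfloor}$, completed by a normalized identity, form a computable family. Universality and shift invariance give $\limsup_m\Psi(\kappa_m)/m\le s+\varepsilon$.

The observables $\kappa_m/m$ are uniformly bounded. The two estimates therefore imply that they converge to $s$ in probability, and hence in the seminorm $\|Z\|_\Psi=\Psi(Z^*Z)^{1/2}$.

Ergodicity on a spin chain is equivalent to clustering in the Cesàro mean, so it passes to the $B$-chain. Apply the preceding conclusion to both chains. Theorem 1 and the triangle inequality give
$$\Big\|\frac1m\kappa_{A|B}-(s_{AB}-s_B)\Big\|_\Psi\longrightarrow0 .$$
Let $q_m$ be the spectral projector of $\kappa_{A|B}/m$ for the interval of radius $\eta/2$ about $s_{AB}-s_B$. These projectors are $\Psi$-typical. For $\rho$ supported in $q_m$, the distribution of $\kappa_{A|B}/m$ lies entirely in that interval. Theorem 2 with a fixed $\varepsilon<\min\{\delta,1-\delta\}$ gives the claim for $KC^\delta$, and Corollary 2 gives it for $KC$. ∎

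## 7. Summary and Perspectives

The chain rule and the symmetry of information hold for Gács's complexity, with logarithmic error, once the condition is a quantum system. They require no assumption on the state. The conditional complexity has a description by program lengths, and for ergodic sources its rate is the conditional von Neumann entropy rate, including when that rate is negative.

The results also bear on the comparison of definitions proposed in [2]. Preparing a message and recovering the key that hides it are equivalent tasks for bit strings. For quantum states, key recovery gives Gács's complexity. Preparation can cost twice as much, even for a superposition of two bit strings.

Two refinements are not settled here. Classically, the logarithmic error in (1) becomes a constant when $K(y)$ is added to the condition [10]. The dyadic construction loses polynomial factors, and we do not know whether a quantum identity of constant precision exists. In addition, Theorem 2 holds for every state but averages over the key. A corresponding theorem for recovering an arbitrary fixed string from quantum side information would need a replacement for (11).
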